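\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,enumerate}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\hl}{\hat{\lambda}}
\newcommand{\ep}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Recovery Time and Idle Probability of Slotted Aloha with Batch Service}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Slotted Aloha with unlimited batch service is stable for every population size and transmission probability. In this paper, we ask how long such a network needs to empty its buffers once all nodes are backlogged. We consider $n\to\infty$ identical nodes with Bernoulli arrivals of fixed total rate $\hl<1$, and assume that the success probability $e^{-L}$ of a fully contended slot tends to zero. This covers every fixed transmission probability $r\in(0,1)$. For infinite buffers and an initial backlog of at most $e^{nL}$ packets, we prove that the logarithm of the recovery time is asymptotic to $nL^2/(2\theta)$, where $\theta>0$ solves $\hl(e^{\theta}-1)=\theta$. At fixed $r$, the stable network therefore needs $\exp(\Theta(n^3))$ slots to recover, whereas a network with bounded buffers needs only $\exp(O(n^2))$. We obtain the exact exponent for every buffer capacity of larger order than $L$, and show that no finite batch size gives a smaller one. For infinite buffers, we also determine the exponent of the stationary probability that $k$ given nodes are idle, uniformly in $k$. This shows exactly when a model of independent queues predicts that exponent correctly.
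\end{abstract}

\section{Introduction}
\IEEEPARstart{S}{lotted} Aloha lets each backlogged node try the channel with a preset transmission probability $r$. With $n$ nodes, it works well only if $r$ is of order $1/n$. A larger $r$ wastes almost all slots on collisions when the nodes are backlogged, and a smaller $r$ leaves almost all slots unused.

Batch service relaxes this requirement. The winner of a competition keeps the channel for up to $M$ packets that are already in its buffer. Huang, Ye, and Lee \cite{HYL} analyzed this protocol and observed that, for $M=\infty$, it is stable for all $n$, all $r\in(0,1)$, and all loads below one. Long queues produce long batches, which pay for any competition overhead.

However, stability only says that the buffers empty in finite mean time. Suppose that a common event gives every node one packet. How long does the network take to recover? How does this time depend on the buffer capacity and the batch size? How often is a node, or a group of nodes, idle afterwards? We answer these questions, on the logarithmic scale, when $nr$ tends to zero or infinity. In this range every fixed finite batch size loses stability, so it is where $M=\infty$ matters.

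\subsection{Previous Works}
The bistability of Aloha was described in \cite{CH,KL}, and Ref. \cite{KL} proposed a first exit time as a performance measure. Ref. \cite{CFM,Ana} studied the time to saturation as a rare event. In these models a user holds at most one packet, so the number of backlogged users is a one-dimensional Markov chain. A user who has been served leaves no queue behind.

Buffered Aloha is usually analyzed by decoupling the queues \cite{Dai}. Ref. \cite{BMP} proved that this gives the correct stability region for large $n$. Ref. \cite{HYL} and its journal sequel \cite{HYLS} treated batch service through a vacation model of one node, and derived queue-length and delay formulas. These are the closest works to ours. They describe typical behavior and do not give the time until many buffers are empty together. Metastability has also been studied for spatial uplink networks \cite{AAB}, queue-based activation on bipartite graphs \cite{BHNS}, and saturated exponential backoff \cite{CMB}, where it has other causes.

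For $M=\infty$, the protocol is a gated random polling system \cite{KLevy} whose switchover time depends on the number of nonempty queues. We borrow the generating-function substitution that comes from the branching structure of polling systems \cite{Resing}. The optimality of cyclic routing in symmetric polling systems \cite{LNT} suggests the best order of service. Squared logarithms are known in the small-value probabilities of single-type branching processes with immigration \cite{CLR,Sid}, and ours have a similar origin. Here, however, the number of types grows, the order of service must be optimized, and idle nodes speed up the competition for the others. To our knowledge, neither the order of the recovery exponent nor its constant was known for batch service.

\subsection{Our Contributions}
Fix the aggregate input rate $\hl\in(0,1)$, and put
\begin{equation}\label{eq:L}
s=nr(1-r)^{n-1},\qquad L=\ln(1/s).
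\end{equation}
For $0<x<1$, let $\theta(x)$ be the positive root of
\begin{equation}\label{eq:theta}
x(e^{\theta}-1)=\theta,
\end{equation}
that is, $\theta(x)=-x-\mathbb{W}_{-1}(-xe^{-x})$ in terms of the Lambert W function. For identical nodes with Bernoulli arrivals, as $n\to\infty$ and $L\to\infty$, we prove the following.
\begin{enumerate}[(1)]
\item Let $M=\infty$, and let each buffer hold $C\le\infty$ packets, where $C/L\to\infty$. Start with all nodes backlogged and at most $e^{nL}$ packets in total. The time $T$ until all buffers are empty satisfies
\[
\ln T\sim\frac{n\ell(2L-\ell)}{2\theta(\hl)},\qquad \ell=\min\{L,\ln(C/L)\},
\]
in probability, and so does $\ln E[T]$. The lower bound holds for every $M$. For $M=\infty$ and $C=O(L)$, we have instead $\ln E[T]=O(nL)$.
\item Let $M=C=\infty$. The stationary probability $p_k$ that $k$ given nodes are idle satisfies, uniformly in $1\le k\le n$,
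\[
-\ln p_k\sim k\sum_{j\ge0}\big(L-j\,\theta(k\hl/n)\big)^+ .
\]
Independent queues, with the idle probability given by the model of \cite{HYL} in congestion, yield only the term $j=0$.
\end{enumerate}

The intuition is as follows. One win does not make a node idle, because packets arrive during its batch. Even an uninterrupted round robin only divides the queues by $e^{\theta(\hl)}$ per round. When the queues have length about $e^y$, a win is useful only if it comes quickly, which has probability about $e^{-(L-y)}$. Adding these costs over all rounds gives $\frac{n}{\theta(\hl)}\int_0^\ell(L-y)\,dy$. The proofs show that no other order of winners, and no help from idle nodes, lowers the leading term.

Section II defines the model. Section III shows that recovery requires many improbable wins. Section IV obtains matching bounds from a dual model. Sections V and VI derive the recovery time and the idle probability, and Section VII concludes.

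\section{Overview and Preliminary Analysis}
We use the protocol of \cite{HYL}, and also allow finite buffers. Our assumptions are as follows.
\begin{itemize}
\item[A1.] At the beginning of each slot, each node receives a packet with probability $\lambda=\hl/n$, independently of everything else. A packet that finds $C$ packets in the buffer is dropped.
\item[A2.] The queue vector $Q(t)$ is observed after the arrivals and before the transmission of slot $t$. Node $i$ is \emph{idle} if $Q_i(t)=0$, and backlogged otherwise.
\item[A3.] In a \emph{free} slot, the backlogged nodes attempt independently with probability $r$. If node $i$ alone attempts, it \emph{wins} and sends $\min\{Q_i(t),M\}$ packets without error, one per slot, starting in slot $t$. The slot after this batch is free, as is the slot after a free slot without a win.
\item[A4.] The load $\hl\in(0,1)$ is fixed, while $r$, $M$, and $C$ may depend on $n$. We let $n\to\infty$ and assume $L\to\infty$.
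\end{itemize}
The condition $L\to\infty$ holds exactly when $nr$ has no limit point in $(0,\infty)$. Except in Section V-B, we also assume $C/L\to\infty$, which includes $C=\infty$. Then
\begin{equation}\label{eq:Gamma}
\ell=\min\{L,\ln(C/L)\}\to\infty,\qquad \Gamma\triangleq\ell(L-\ell/2)\in[\ell L/2,\ \ell L].
\end{equation}
Throughout, $\ep\in(0,1/20)$ is fixed with $1/\ep$ an integer. Inequalities are asserted for sufficiently large $n$, and implied constants may depend on fixed parameters. We write $|x|$ for the sum of the coordinates of a vector $x$.

\subsection{Success Probability}
In a free slot with $K$ backlogged nodes, each of them wins with probability $\sigma_K=r(1-r)^{K-1}$. We use this formula for $K=0$ too, and put $\sigma=\sigma_n=s/n$. Call a slot \emph{light} if more than $\ep n$ nodes are idle, and \emph{clear} if at most $\ep n$ nodes are backlogged. A clear slot is light.

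\begin{lemma}\label{lem:sigma}
We have $(1-r)^n\ge e^{-3L}$, $\sigma\le\sigma_K\le\sigma e^{3L}$, and $1-K\sigma_K\ge(1-r)/2$. In a slot that is not light, $\sigma_K\le\sigma e^{3\ep L}$. In a slot that is not clear, $K\sigma_K\le e^{-\ep L/3}$.
\end{lemma}
\begin{IEEEproof}
Let $L'=-n\ln(1-r)\ge nr$. Then $L\ge(1-1/n)L'-\ln L'\ge L'/2-1$, so $nr\le L'\le3L$. Since $\sigma_K=\sigma e^{L'(n-K)/n}$, the bounds on $\sigma_K$ follow. Also, $K\sigma_K\le\max\{r,1/2\}$. Finally, if $K>\ep n$, then $t=(K-1)/(n-1)\ge\ep/2$ and $n\sigma_K=(nr)^{1-t}s^t\le3Le^{-\ep L/2}$.
\end{IEEEproof}

We use the following union bound repeatedly. Suppose that each slot carries an event whose conditional probability, given the past, is at most $p$. Take disjoint sets of slots, the $j$-th of size at most $x_j$. For every integer $N\ge1$,
\begin{equation}\label{eq:count}
\Pr\{\text{every set contains at least $N$ occurrences}\}\le\prod_j\Big(\frac{e\,x_j\,p}{N}\Big)^N .
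\end{equation}

\subsection{Stability}
Start in a free slot $0$ with $Q(0)=z$. The \emph{recovery time} is $T=\min\{t\ge0:Q(t)=0\}$. Let $F$ be the number of free slots before $T$.

\begin{lemma}\label{lem:stable}
If $M=\infty$, then $E[F]<\infty$ and
\begin{equation}\label{eq:wald}
(1-\hl)E[T]\le|z|+E[F].
\end{equation}
The network has a unique stationary regime, in which a slot is free with probability at least $1-\hl$.
\end{lemma}
\begin{IEEEproof}
The queue vectors in successive free slots form a Markov chain. The drift of $|Q|$ is at most $\hl-(1-\hl)\sigma|Q|$, and $0$ is accessible from every state. Foster's criterion gives $E[F]<\infty$. Every slot is free or carries a packet. Hence $\min\{T,t\}$ is at most $F+|z|$ plus the number of arrivals in slots $1,\dots,\min\{T,t\}$. Wald's identity gives (\ref{eq:wald}) as $t\to\infty$. Thus the empty state has finite mean return time. In the stationary regime, the fraction of slots carrying a packet is at most $\hl$.
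\end{IEEEproof}

\subsection{The Exponents}
The function $\theta(x)$ is continuous and decreasing, and $\theta(x)\sim\ln(1/x)$ as $x\to0$. For example, $\theta(0.1)\approx3.61$, $\theta(0.3)\approx2.06$, and $\theta(0.7)\approx0.68$. Define
\begin{equation}\label{eq:Phi}
\Phi(L,\theta)=\sum_{j\ge0}(L-j\theta)^+,\qquad\text{so that}\quad \max\Big\{L,\frac{L^2}{2\theta}\Big\}\le\Phi(L,\theta)\le L+\frac{L^2}{2\theta}.
\end{equation}
We have $\Phi(L,\theta)=\theta\,\Phi(L/\theta,1)$. The function $\Phi(x,1)$ has left derivative $\lceil x\rceil$ and is at least $x\lceil x\rceil/2$, so $\Phi(cx,1)\le c^2\Phi(x,1)$ for $c\ge1$. Consequently, multiplying both arguments of $\Phi$ by factors $1+O(\ep)$ multiplies its value by $1+O(\ep)$, uniformly.

\section{Wins Required for Recovery}
In this section, $M$ is arbitrary. We look backward from slot $0$, and say that slot $-x$ has \emph{age} $x$. The horizon is $H=\lceil ne^L\rceil=\lceil1/\sigma\rceil$. All estimates hold for every state of the network in slot $-H$.

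A node that is idle in slot $0$ must have sent every packet that it accepted. This forces its wins to be spread over all time scales. To allow for the wins in light slots, we let an arbitrary collection of wins be \emph{discarded}, and call the others \emph{retained}. Given $0\le x<X\le H$, let $y_i(x)$ be the smallest age in $(x,X)$ of a retained win of node $i$, or $X$ if there is none.

\begin{lemma}\label{lem:work}
Let $A$ be a set of $k$ nodes. Outside an event of probability at most $2^ke^{-\ep kL\ell^2/2}$, the following holds for all $X$ and all choices of discarded wins. If the nodes of $A$ are idle in slot $0$ and dropped no packet at ages below $X$, and the discarded batches contain at most $w$ packets, then
\begin{equation}\label{eq:work}
(1-\ep)\lambda\sum_{i\in A}y_i(x)\le x+w+kL\ell^2,\qquad 0\le x<X .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Let $R_i(y)$ count the arrivals at node $i$ with ages in $[0,y)$. A packet counted by $R_i(y_i(x))$ was sent before slot $0$, after a win of age below $y_i(x)$. This win is discarded or has age at most $x$. In the latter case, the packet was sent at an age in $[1,x]$. Hence $\sum_{i\in A}R_i(y_i(x))\le x+w$.

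Put $Z_i=\max_{0\le y\le H}[(1-\ep)\lambda y-R_i(y)]$, where the maximum is attained at an integer. Since $1-e^{-\ep}\ge\ep(1-\ep)$, the sequence $\exp(\ep[(1-\ep)\lambda y-R_i(y)])$ is a supermartingale in $y$. Thus $\Pr\{Z_i\ge t\}\le e^{-\ep t}$ and $E[e^{\ep Z_i/2}]\le2$. The $Z_i$ are independent, so $\sum_{i\in A}Z_i\le kL\ell^2$ outside an event of the stated probability.
\end{IEEEproof}

Wins are much more likely in light slots. We next show that light slots are rare unless the network has been clear. Starting from any given slot, divide time into blocks of $b=\lceil nL\ell\rceil$ slots. Consider the first $\lceil(H+1)/b\rceil\le e^L$ blocks. A block is \emph{bad} if
\begin{enumerate}[(a)]
\item at least $\ep n/2$ nodes have no arrival in it after its first slot, or
\item it contains at least $\ep n/5$ wins in slots that are not clear.
\end{enumerate}

\begin{lemma}\label{lem:blocks}
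For every integer $D\ge1$, the probability of at least $D$ bad blocks is at most $2e^{-\ep^2nLD/80}$. Suppose that slot $t$ is light and that no earlier slot of the blocks is clear. Then $t$ lies in the first block, in a bad block, or in the successor of a bad block.
\end{lemma}
\begin{IEEEproof}
Event (a) has probability at most $2^ne^{-\hl\ep nL\ell/4}\le e^{-\ep^2nL/20}$, independently for different blocks. For (b), apply (\ref{eq:count}) with $p=e^{-\ep L/3}$ and $N=\lceil\ep n/5\rceil$. Since $b\le2nL^2$, we have $ebp/N\le e^{-\ep L/4}$, so each prescribed block again contributes a factor $e^{-\ep^2nL/20}$. Among $D$ bad blocks, at least $\lceil D/2\rceil$ are of the same kind. A union bound over their positions proves the first claim.

For the second, suppose that $t$ is not in the first block, and that neither its block nor the preceding one is bad. More than $\ep n/2$ of the nodes idle in slot $t$ had an arrival in the preceding block. Each of them transmitted afterwards. All but one of them therefore won in these two blocks before $t$, the possible exception being the holder of the channel at their start. But there are fewer than $2\ep n/5\le\ep n/2-1$ such wins.
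\end{IEEEproof}

For fixed $\alpha\in(0,1]$, let $\mathcal E_\alpha$ be the event that at least $\alpha n$ nodes are idle in slot $0$ and none of the slots $-H,\dots,-1$ is clear.

\begin{lemma}\label{lem:drain}
With $\theta_\ep=\theta((1-3\ep)\alpha\hl)$,
\[
\Pr\{\mathcal E_\alpha\}\le\exp\big(-(1-15\ep)\,\alpha n\Gamma/\theta_\ep\big).
\]
\end{lemma}
\begin{IEEEproof}
Put $J=1/\ep-1$ and $x_j=nLe^{j\ep\ell}$ for $1\le j\le J$. Then $x_J\le H$ and $x_J\le nCe^{-\ep\ell}$. A node that dropped a packet at an age below $x_J$, and is idle in slot $0$, has sent at least $C$ packets since. There are at most $x_J/C=o(n)$ such nodes. On $\mathcal E_\alpha$, some set $A$ of $k=\lceil(1-\ep)\alpha n\rceil$ nodes is therefore idle in slot $0$ and has no such drop. We fix $A$, at the cost of a factor $2^n$.

Start the blocks in slot $-H$, and let $D=\lceil80\ell/(\ep^2\theta(\hl))\rceil$. We may assume that fewer than $D$ blocks are bad and that (\ref{eq:work}) holds. Indeed, by Lemmas \ref{lem:work} and \ref{lem:blocks}, the excluded events have total probability at most $3e^{-nL\ell/\theta(\hl)}\le3e^{-\alpha n\Gamma/\theta_\ep}$.

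The light slots before slot $0$ now lie in at most $2D$ blocks. Discard every win whose batch lies entirely within one of these blocks. At most $2D$ retained wins occur in light slots before slot $0$, since only one batch can run past the end of a block. The discarded batches contain at most $w=2Db=O(nL\ell^2)$ packets, so $w+kL\ell^2\le\ep x_1$. For $1\le j<J$, taking $X=x_{j+1}$ in (\ref{eq:work}) gives
\begin{equation}\label{eq:window}
(1-\ep)\lambda\sum_{i\in A}y_i(x)\le(1+\ep)x,\qquad x_j\le x<x_{j+1}.
\end{equation}

Let $N_j$ be the number of retained wins of $A$ with ages in $(x_j,x_{j+1})$. The wins of each node cut $[x_j,x_{j+1})$ into intervals. On such an interval $[c,c')$, we have $y_i(x)=c'$, and thus
\[
\int_c^{c'}\frac{y_i(x)}{x^2}\,dx=e^{\ln(c'/c)}-1 .
\]
Over all nodes of $A$, there are $N_j+k$ intervals, and the mean of $\ln(c'/c)$ is $\tau=k\ep\ell/(N_j+k)$. Divide (\ref{eq:window}) by $x^2$, integrate, and apply Jensen's inequality. The result is $(1-\ep)\lambda(N_j+k)(e^\tau-1)\le(1+\ep)\ep\ell$, whence
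\[
(1-3\ep)\alpha\hl\,\frac{e^\tau-1}{\tau}\le1 .
\]
By (\ref{eq:theta}), $\tau\le\theta_\ep$, that is, $N_j\ge k\ep\ell/\theta_\ep-k$.

Since $k+2D=o(n\ell)$, each of the $J-1$ windows contains at least $N=\lceil(1-\ep)k\ep\ell/\theta_\ep\rceil$ wins of $A$ in slots that are not light. By Lemma \ref{lem:sigma}, such a win has conditional probability at most $p=k\sigma e^{3\ep L}$ in each slot. As $N\ge ek$,
\[
\frac{e\,x_{j+1}\,p}{N}\le x_{j+1}\sigma e^{3\ep L}\le\exp\big((j+1)\ep\ell-(1-4\ep)L\big).
\]
Moreover,
\[
\ep\sum_{j=1}^{J-1}\big[(1-4\ep)L-(j+1)\ep\ell\big]\ge(1-6\ep)L-\frac{\ell}{2}\ge(1-12\ep)\Big(L-\frac{\ell}{2}\Big).
\]
Hence (\ref{eq:count}) bounds the probability of these wins by $\exp(-(1-14\ep)\alpha n\Gamma/\theta_\ep)$. The factor $2^n$ and the excluded events are absorbed because $\Gamma\to\infty$.
\end{IEEEproof}

Jensen's inequality is tight when the ages of the wins of every node form a geometric progression with a common ratio. A round robin produces this pattern, and the next section shows that it attains the bound.

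\section{Dual Model for the Buffers}
In this section, $M=\infty$. Let $P$ be the transition kernel of the queue vector between successive free slots. Consider a state $z$ and a finite measure $\mu$ such that
\begin{equation}\label{eq:mu}
\mu P=\mu+\delta_0-\delta_z .
\end{equation}
Lemma \ref{lem:stable} supplies two examples. For $z\ne0$, let $\mu(Q)$ be the mean number of free slots spent in $Q$ before $T$. For $z=0$, let $\mu(Q)$ be the stationary probability that a slot is free and has queue vector $Q$.

Let $K(Q)$ be the number of nonzero coordinates of $Q$. For $u\in[0,1]^n$, with $0^0=1$, define
\[
f_u(Q)=\prod_i(1-u_i)^{Q_i},\qquad g(u)=\sum_Q\mu(Q)\,\sigma_{K(Q)}f_u(Q),\qquad\Delta=\frac{|z|}{1-\hl}.
\]
The function $g$ is continuous, nonnegative, and nonincreasing in each coordinate. If $\one_A$ is the indicator vector of $A$, then $f_{\one_A}$ is the indicator that all nodes of $A$ are idle. The weight $\sigma_K$ will remove the dependence of the competition on the state.

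Let $S_iu$ be $u$ with its $i$-th coordinate replaced by $\lambda|u|$, which is less than one. The \emph{dual process} starts from $v_0=u$ and moves by $v_{j+1}=S_{I_j}v_j$, where the $I_j$ are independent and uniform on $\{1,\dots,n\}$.

\begin{lemma}\label{lem:dual}
For every $u$ and every integer $N\ge0$,
\begin{align}
g(u)&\ge E\Big[g(v_N)\prod_{j<N}\big(1+\lambda|v_j|/s\big)^{-1}\Big]-\Delta,\label{eq:dual}\\
g(u)&\ge g(0)\exp\Big(-\frac{\hl\,|u|}{(1-\hl)s}\Big)-\Delta.\label{eq:terminal}
\end{align}
\end{lemma}
\begin{IEEEproof}
The arrivals of one slot multiply $f_u$, in mean, by at least $\prod_i(1-\lambda u_i)\ge1-\lambda|u|$. Drops can only increase this factor. A win of node $i$ removes its $Q_i$ packets and lasts $Q_i$ slots. Thus
\[
Pf_u\ge(1-K\sigma_K)(1-\lambda|u|)f_u+\sigma_K\sum_{i:Q_i>0}f_{S_iu}.
\]
Since $f_{S_iu}(Q)=f_u(Q)$ when $Q_i=0$, it follows that
\[
Pf_u-f_u\ge-\lambda|u|f_u+\sigma_K\sum_{i=1}^n(f_{S_iu}-f_u).
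\]
Integrate against $\mu$. By (\ref{eq:mu}), the left side gives $1-f_u(z)\le u\cdot z$. Using $\sigma_K\ge\sigma=s/n$, we obtain
\begin{equation}\label{eq:step}
g(u)\ge\frac{1}{1+\lambda|u|/s}\cdot\frac1n\sum_{i=1}^ng(S_iu)-\frac{u\cdot z}{n}.
\end{equation}
Put $\kappa=1-(1-\hl)/n$. One dual step changes the mean of coordinate $i$ to $(1-1/n)u_i+\lambda|u|/n$. Hence $E|v_j|=\kappa^j|u|$, and every coordinate of $E[v_j]$ is at most $\kappa^j$. When (\ref{eq:step}) is iterated, the subtracted terms add up to at most $\sum_j\kappa^j|z|/n=\Delta$. This proves (\ref{eq:dual}).

Finally, $E\sum_j|v_j|=n|u|/(1-\hl)$, so $v_N\to0$ almost surely. Let $N\to\infty$ in (\ref{eq:dual}), and use $(1+x)^{-1}\ge e^{-x}$ and Jensen's inequality to get (\ref{eq:terminal}).
\end{IEEEproof}

We can now prescribe the dual choices $I_j$. An exact round robin would cost $\ln n$ per step, which is too much when $L$ grows slowly. We therefore prescribe only the order of a bounded number of groups.

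\begin{lemma}\label{lem:robin}
If $A$ has $k$ nodes and $k/n\to\alpha>0$, then
\[
g(\one_A)\ge\exp\Big(-(1+o(1))\frac{\alpha n\Gamma}{\theta(\alpha\hl)}\Big)g(0)-2\Delta .
\]
\end{lemma}
\begin{IEEEproof}
Fix $0<\theta'<\theta(\alpha\hl)$, so that $\alpha\hl(e^{\theta'}-1)/\theta'<1$. Choose a fixed integer $q$ with $(\alpha\hl/q)\sum_{h=1}^qe^{h\theta'/q}<1$. Put $\beta=\theta'/q$ and $d=\lceil k/q\rceil$. Then
\begin{equation}\label{eq:groups}
\lambda d\sum_{h=1}^qe^{h\beta}\le1 .
\end{equation}
Split $A$ into $q$ groups of sizes $\lfloor k/q\rfloor$ or $d$. In stage $m=1,\dots,q+\lceil\ell/\beta\rceil$, require the dual process to choose exactly the members of group $m\bmod q$, once each and in any order. For a group of size $d'$, this has probability $d'!/n^{d'}\ge(d'/(en))^{d'}=e^{-O(n)}$. The whole prescription has probability at least $e^{-O(n\ell)}$.

We claim that $\lambda|v|\le e^{-m\beta}$ throughout stage $m$. By induction, at the start of the stage the coordinates of the $q$ groups are bounded by $e^{-(m-h)\beta}$, $h=1,\dots,q$, respectively. Here the initial value $1$ is covered by the indices $m-h\le0$. The current group has $h=q$, and coordinates outside $A$ are zero. By (\ref{eq:groups}), each update assigns a value at most $e^{-m\beta}$, and so preserves these bounds. This proves the claim.

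The product in (\ref{eq:dual}) is consequently at least $e^{-V}$, where
\[
V=d\sum_m\ln\big(1+e^{L-m\beta}\big)\le d\Big(\frac1\beta\int_0^\ell(L-y)\,dy+O(L)\Big)=(1+o(1))\frac{\alpha n\Gamma}{\theta'} .
\]
After the last stage, all coordinates of $v$ are at most $e^{-\ell}$. If $\ell=L$, then $|v|\le ns$, and (\ref{eq:terminal}) gives $g(v)\ge e^{-O(n)}g(0)-\Delta$. Otherwise $e^{-\ell}=L/C$, and $f_v\ge(1-L/C)^{nC}\ge e^{-2nL}$ on all states, so $g(v)\ge e^{-2nL}g(0)$. Insert these bounds in (\ref{eq:dual}). Since $nL=o(n\Gamma)$ and $\theta'$ is arbitrarily close to $\theta(\alpha\hl)$, the lemma follows.
\end{IEEEproof}

For a small set of nodes, one round already reduces the queues by a large factor, and the rounds must be counted individually.

\begin{lemma}\label{lem:few}
If $z=0$, $A$ has $k\ge1$ nodes, and $k/n\to0$, then
\[
g(\one_A)\ge\exp\big(-(1+o(1))\,k\Phi(L,\theta(k\lambda))\big)\,g(0).
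\]
\end{lemma}
\begin{IEEEproof}
Here $\Delta=0$. Put $\gamma=k\lambda$, and define $h\ge0$ by $\gamma^{h+1}<s\le\gamma^h$.

For $j<h$, start the dual process at $\gamma^j\one_A$, and require its first $k$ choices to be a permutation of $A$. This has probability at least $(\gamma/e)^k$. During these steps $\lambda|v|\le\gamma^{j+1}$, and afterwards $v\le\gamma^{j+1}\one_A$. Since $\gamma^{j+1}\ge s$, (\ref{eq:dual}) gives
\begin{equation}\label{eq:round}
g(\gamma^j\one_A)\ge\Big(\frac{s}{2e\gamma^j}\Big)^kg(\gamma^{j+1}\one_A).
\end{equation}

In the last round we must allow choices outside $A$. Put $y=\gamma^h$ and $N=\lceil s/(\lambda y)\rceil$, so that $k<N\le2s/(\lambda y)\le2/\lambda$. Start at $y\one_A$, and require each node of $A$ to be chosen exactly once in $N$ steps. The probability is
\[
\frac{N!}{(N-k)!}\,n^{-k}\Big(1-\frac kn\Big)^{N-k}\ge\Big(\frac{N}{en}\Big)^ke^{-2kN/n}\ge\Big(\frac sy\Big)^ke^{-O(k)}.
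\]
Each step multiplies $|v|$ by at most $1+\lambda$, so $|v|\le e^2ky$ throughout. The product in (\ref{eq:dual}) is thus at least $\exp(-N\lambda e^2ky/s)\ge e^{-2e^2k}$. At the end, every nonzero coordinate has been updated, whence $|v_N|\le N\lambda e^2ky\le2e^2ks$. By (\ref{eq:terminal}), $g(v_N)\ge e^{-O(k)}g(0)$. Therefore $g(y\one_A)\ge(s/y)^ke^{-O(k)}g(0)$.

Combining this with (\ref{eq:round}) yields
\[
g(\one_A)\ge\exp\big(-k\Phi(L,\ln(1/\gamma))-O(k(h+1))\big)\,g(0).
\]
The sum $\Phi(L,\ln(1/\gamma))$ is at least $(h+1)L/2$, so the error term is negligible. Finally, $\ln(1/\gamma)\sim\theta(\gamma)$.
\end{IEEEproof}

\section{Recovery Time}
\subsection{Large and Infinite Buffers}
The bounds of the last two sections now meet.

\begin{theorem}\label{thm:rec}
Assume A1--A4 and $C/L\to\infty$. Start in a free slot with queue vector $z$, where $z_i\ge1$ for all $i$ and $|z|\le e^{nL}$. Put
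\[
\Lambda=\frac{n\ell(2L-\ell)}{2\theta(\hl)},\qquad\ell=\min\{L,\ln(C/L)\}.
\]
For every choice of $M$ and every fixed $\delta>0$, we have $\Pr\{T\le e^{(1-\delta)\Lambda}\}\to0$. If $M=\infty$, then
\[
\frac{\ln T}{\Lambda}\to1\ \text{ in probability},\qquad\frac{\ln E[T]}{\Lambda}\to1 .
\]
\end{theorem}
\begin{IEEEproof}
Note that $\Lambda=n\Gamma/\theta(\hl)$. Let $T_c\le T$ be the first clear slot, and start the blocks in slot $0$. If $T_c\le H$, then some block is bad. This follows from Lemma \ref{lem:blocks}, unless $T_c$ lies in the first block. In that case the block contains at least $(1-\ep)n$ wins before $T_c$, and is itself bad. Hence $\Pr\{T_c\le H\}\le2e^{-\ep^2nL/80}$.

If $T_c>H$, the event $\mathcal E_{1-\ep}$, shifted in time, occurs at $T_c$. By Lemma \ref{lem:drain}, for every $t\ge1$,
\[
\Pr\{T_c\le t\}\le2e^{-\ep^2nL/80}+t\exp\Big(-\frac{(1-15\ep)(1-\ep)\,n\Gamma}{\theta((1-3\ep)(1-\ep)\hl)}\Big).
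\]
Taking $\ep$ small in terms of $\delta$ proves the first assertion.

Now let $M=\infty$, and let $\mu$ count the free slots before $T$. Then $\mu(0)=0$, so $g(\one_A)=0$ when $A$ is the set of all nodes. Also, $g(0)\ge\sigma E[F]$. Lemma \ref{lem:robin} with $\alpha=1$ gives
\[
E[F]\le\frac{2\Delta}{\sigma}\,e^{(1+o(1))\Lambda}.
\]
Here $\ln(2\Delta/\sigma)=O(nL)=o(\Lambda)$. By (\ref{eq:wald}), $E[T]\le e^{(1+o(1))\Lambda}$. Markov's inequality and the first assertion complete the proof.
\end{IEEEproof}

The proof also shows that the delay is not caused by the last few packets. For small $\ep$, merely reducing the number of backlogged nodes to $\ep n$ requires almost the same exponent.

\subsection{Small Buffers}
When the buffers are small, a short pause in the arrivals allows recovery in one round.

\begin{theorem}\label{thm:small}
Assume A1--A4, $M=\infty$, and $C=O(L)$. Then $E[T]\le e^{O(nL)}$ for every initial state.
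\end{theorem}
\begin{IEEEproof}
From any state, require that there be no arrival for $nC+1$ slots, and that every free slot be won until the network is empty. This empties the network within these slots. Its probability is at least
\[
(1-\lambda)^{n(nC+1)}\prod_{K=1}^nK\sigma_K\ge e^{-O(nC)}\,n!\,\sigma^n\ge e^{-O(nC)}(s/e)^n=e^{-O(nL)}.
\]
Repeating the trial proves the bound.
\end{IEEEproof}

Since $\Lambda/(nL)\to\infty$ in Theorem \ref{thm:rec}, the exponent begins to exceed the order $nL$ precisely when $C$ exceeds the order $L$.

\subsection{Fixed Transmission Probability}
Let $r\in(0,1)$ be fixed, and put $a=-\ln(1-r)$, so that $L\sim an$. For $M=\infty$ and one initial packet per node, Theorems \ref{thm:rec} and \ref{thm:small} give the following values, with $\theta=\theta(\hl)$.
\begin{center}
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{l|l}
Buffer capacity $C$ & $\ln E[T]$\\ \hline
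$O(n)$ & $O(n^2)$\\
$\lceil n^c\rceil$, $c>1$ & $\sim(c-1)\,a\,n^2\ln n/\theta$\\
$\lceil e^{cn}\rceil$, $0<c\le a$ & $\sim c(2a-c)\,n^3/(2\theta)$\\
$\infty$ & $\sim a^2n^3/(2\theta)$
\end{tabular}
\end{center}
Thus the long queues that give batch service its throughput also raise the recovery exponent by a factor of order at least $n$ over bounded buffers.

\section{Idle Probability}
In this section, $M=C=\infty$ and the network is stationary. Thus $\ell=L$ and $\Gamma=L^2/2$. Let $p_k$ be the probability that all nodes of a given set $A$ of size $k$ are idle in a slot.

\subsection{Exponent for an Arbitrary Number of Nodes}
\begin{theorem}\label{thm:idle}
Assume A1--A4 and $M=C=\infty$. Uniformly in $1\le k\le n$,
\begin{equation}\label{eq:idle}
-\ln p_k\sim k\,\Phi(L,\theta(k\lambda))=k\sum_{j\ge0}\big(L-j\,\theta(k\lambda)\big)^+ .
\end{equation}
In particular, for fixed $\alpha\in(0,1]$,
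\begin{equation}\label{eq:ldp}
-\ln\Pr\{\text{at least $\alpha n$ nodes are idle}\}\sim\frac{\alpha nL^2}{2\theta(\alpha\hl)} .
\end{equation}
\end{theorem}
\begin{IEEEproof}
It suffices to consider sequences with $k/n\to\alpha\in[0,1]$. We take for $\mu$ the stationary measure on free slots. Then $\Delta=0$, and Lemmas \ref{lem:sigma} and \ref{lem:stable} give $g(0)\ge(1-\hl)\sigma$.

\emph{Case 1: $\alpha>0$.} By (\ref{eq:Phi}), the right side of (\ref{eq:idle}) is asymptotic to $\alpha n\Gamma/\theta(\alpha\hl)$. Since $g(\one_A)\le\sigma e^{3L}p_k$, Lemma \ref{lem:robin} gives the lower bound on $p_k$.

For the upper bound, we first show that clear slots do not persist for long. From any state, require that every node receive a packet in the next $n$ slots, and that no win occur in the next $n+H$ slots. All nodes are then backlogged in the last $H$ of these slots. By Lemma \ref{lem:sigma}, this has probability at least
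\[
\eta=(1-e^{-\hl})^n\Big(\frac{1-r}{2}\Big)^n(1-s)^H=e^{-O(n+L)} .
\]
Call a clear slot \emph{fresh} if none of the preceding $H$ slots is clear. If slot $0$ is clear, there is almost surely a last fresh slot $-t\le0$. Between $-t$ and $0$ there is no run of $H$ slots that are not clear. A slot is fresh with probability $\Pr\{\mathcal E_{1-\ep}\}$, so
\[
\Pr\{\text{clear}\}\le\Pr\{\mathcal E_{1-\ep}\}\sum_{t\ge0}(1-\eta)^{\lfloor t/(n+H)\rfloor}=\Pr\{\mathcal E_{1-\ep}\}\,\frac{n+H}{\eta}.
\]
Consequently,
\[
p_k\le\Pr\{\mathcal E_{(1-\ep)\alpha}\}+H\Pr\{\text{clear}\}\le\Pr\{\mathcal E_{(1-\ep)\alpha}\}+e^{o(n\Gamma)}\Pr\{\mathcal E_{1-\ep}\}.
\]
Apply Lemma \ref{lem:drain} to both terms and let $\ep\to0$. Since $\alpha/\theta(\alpha\hl)$ is continuous and increasing in $\alpha$, this proves (\ref{eq:idle}).

There are at most $2^n$ sets of a given size, so (\ref{eq:ldp}) follows as well. In particular, for some $c=c(\ep,\hl)>0$,
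\begin{equation}\label{eq:light}
\Pr\{\text{light}\}\le e^{-cnL^2}.
\end{equation}

\emph{Case 2: $\alpha=0$.} Write $\Phi=\Phi(L,\theta(k\lambda))$. By (\ref{eq:Phi}), $L\le k\Phi=O(kL^2)=o(nL^2)$. Lemma \ref{lem:sigma} gives
\[
g(\one_A)\le\sigma e^{3\ep L}p_k+\sigma e^{3L}\Pr\{\text{light}\}.
\]
By Lemma \ref{lem:few} and (\ref{eq:light}), the last term is negligible compared with $g(\one_A)$. Hence $-\ln p_k\le(1+3\ep+o(1))k\Phi$.

Conversely, suppose that the nodes of $A$ are idle in slot $0$. We may assume that none of the slots $-H,\dots,0$ is light, and that (\ref{eq:work}) holds with $X=H$ and no discarded wins. The excluded events have probability at most $(H+1)e^{-cnL^2}+2^ke^{-\ep kL^3/2}$, which is $o(e^{-k\Phi})$.

Put $\beta=\ep k\lambda/4$ and $x_j=kL^3\beta^{-j}$ for $j\ge0$. Then
\begin{equation}\label{eq:base}
2e\,x_{j+1}\sigma e^{3\ep L}=\frac{8eL^3}{\ep\hl}\,\beta^{-j}e^{-(1-3\ep)L}\le\beta^{-j}e^{-(1-4\ep)L}.
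\end{equation}
Consider the indices $j$ for which the right side is less than one. They satisfy $x_{j+1}<H$, and (\ref{eq:work}) gives
\[
\sum_{i\in A}y_i(x_j)\le4x_j/\lambda=\ep kx_{j+1}.
\]
Thus at least $N=\lceil(1-\ep)k\rceil$ nodes of $A$ win at ages in $(x_j,x_{j+1}]$, in slots that are not light. Apply (\ref{eq:count}) with $p=k\sigma e^{3\ep L}$, and use (\ref{eq:base}) and $N\ge k/2$. We obtain
\[
p_k\le\exp\Big(-(1-\ep)\,k\,\Phi\big((1-4\ep)L,\ln(1/\beta)\big)\Big)+o(e^{-k\Phi}).
\]
Since $\ln(1/\beta)\sim\theta(k\lambda)$, it follows that $-\ln p_k\ge(1-O(\ep))k\Phi$. Letting $\ep\to0$ completes the proof.
\end{IEEEproof}

\subsection{Comparison with the Decoupled Model}
In \cite{HYL}, a node is idle with probability $1-G/(nr)$, where $G$ is the attempt rate. For $M=\infty$, Theorem 2 of that paper reads
\[
\frac{1}{1-G/(nr)}=\frac{\hl}{1-\hl}\Big(\frac{1}{Ge^{-G}}-1\Big).
\]
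In congestion, $G$ is close to $nr$, and $Ge^{-G}$ stands for the success probability $s$. The model thus predicts an idle probability of about $(1-\hl)s/\hl$. With independent queues, the predicted exponent of $p_k$ is $kL$.

Theorem \ref{thm:idle} shows that this prediction is asymptotically correct if and only if
\[
\limsup\frac{L}{\theta(k\lambda)}\le1 .
\]
For one node, the condition is $s\ge n^{-1-o(1)}$. For example, if $r=c(\ln n)/n$ with $c>0$ fixed, then
\[
p_1=n^{-[\,c+(c-1)^++(c-2)^++\cdots\,]+o(1)}.
\]
The decoupled exponent $c$ is correct for $c\le1$, and the true exponent gains a new term each time $c$ passes an integer. Each new term represents one more quick win, needed to remove the packets that arrived during the previous batch. For fixed $r$,
\[
-\ln p_1\sim\frac{a^2n^2}{2\ln n},\qquad-\ln p_n\sim\frac{a^2n^3}{2\theta(\hl)},
\]
whereas the decoupled exponents are $an$ and $an^2$. These differences concern rare events, and do not contradict the mean delay formula of \cite{HYL}.

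\section{Conclusion}
We have determined the recovery exponent of slotted Aloha with unlimited batch service, for large symmetric networks in which the saturated success probability $e^{-L}$ vanishes and the buffer capacity is of larger order than $L$. Its constant is set by the rate $\theta(\hl)$ at which a round robin drains the queues, and no finite batch size improves it. At a fixed transmission probability and with infinite buffers, one packet per node is enough to keep a stable network from emptying for $\exp(\Theta(n^3))$ slots. The same mechanism gives the exponents of the stationary idle probabilities. Our results are logarithmic asymptotics. They do not cover the window in which $nr$ stays bounded away from zero and infinity, and they do not give the prefactors needed for numerical prediction in small networks.

\end{document}
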